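# Noise Folding and Analog Memory in Sub-Nyquist Radar

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sub-Nyquist radar receivers such as quadrature compressive sampling (QuadCS) lose 3 dB of reconstructed signal-to-noise ratio whenever the sampling rate is halved. Known converses for this noise folding fix the dictionary, whereas a radar chooses its waveform. This paper determines the least loss over all waveforms and all linear time-varying front ends that have $J$ analog states and take $M$ samples. The model has $N$ range cells, periodic echoes, white Gaussian noise and a worst-case scene of $K$ on-grid targets. The results hold up to powers of $\log N$, with a polylogarithmic number of pulses and peak-to-average power ratio. Without feedback, the least loss is $\max\{1,\min(N/M,\,K/J)\}$, provided that $M\gtrsim K\log^4N$. If the front end may be retuned from its own samples, the least loss is $\max\{1,\min(N/M,\,\sqrt K/J)\}$, provided that $M\gtrsim K^2\log^5N$, and one retuning suffices. A weaker lower bound, with the same threshold $J\approx\sqrt K$, holds even for radars that adapt their waveforms and know the target positions.**

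***Index Terms*—Adaptive sensing, Analog-to-information conversion, Minimax estimation, Noise folding, Waveform design.**

## I. Introduction

Wideband radar echoes are expensive to digitize. Several front ends reduce the sampling rate by exploiting sparsity, among them the random demodulator [1], the modulated wideband converter [2], the Xampling radar [3] and the QuadCS system of Xi, Chen and Liu [4]. The saving has a price in sensitivity. For signal bandwidth $B$, compressive bandwidth $B_{cs}$ and observation interval $T$, let $N=BT$ and $M=B_{cs}T$. The simulations in [4] show a reconstruction error proportional to the number of targets and to

$$N/M=B/B_{cs}. \tag{1}$$

This effect is called noise folding. For a noise-limited radar, it must be made up in transmitted energy.

With an orthogonal dictionary the factor (1) is unavoidable [5]–[7], and in a closely related model adaptive measurements do not remove it [8]. A radar, however, designs its dictionary. The cognitive Xampling radar [9], [10] improves its signal-to-noise ratio (SNR) by transmitting only in the sampled bands, and [11] matches a waveform to a difference set of sampled frequencies. Such designs ask the receiver to isolate several separate bands. To our knowledge, no earlier result says whether this extra hardware is necessary, or whether a better waveform could let one mixer and a low-order filter work without loss. The sampled-capacity theory of [12] also optimizes transmitter and sampler, but it concerns communication over a known channel.

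This paper measures the hardware by the number $J$ of analog states, that is, integrators or resonators. We determine the smallest factor by which the worst-case squared error exceeds that of an ideal Nyquist-rate receiver. Up to powers of $\log N$, this loss is

$$\max\Big\{1,\ \min\Big(\frac NM,\ \frac KJ\Big)\Big\}\quad\text{without feedback}, \tag{2}$$

$$\max\Big\{1,\ \min\Big(\frac NM,\ \frac{\sqrt K}{J}\Big)\Big\}\quad\text{with feedback to the front end}. \tag{3}$$

These statements concern linear front ends, periodic echoes and on-grid targets. The number of pulses and the peak-to-average power ratio are at most polylogarithmic. The lower bounds hold for every $M$. The matching constructions require $M\ge CK\log^4N$ for (2) and $M\ge CK^2\log^5N$ for (3).

Three consequences follow. i) Without feedback, no waveform, chipping sequence or filter improves on (1) by more than a constant factor for a single pulse if $J\le KB_{cs}/B$. Beyond that point the loss is governed by the memory instead of the sampling rate. ii) Feedback reduces the memory needed for polylogarithmic loss from about $K$ to about $\sqrt K$. iii) Adapting the waveform does not lower this threshold, even when the target positions are known, although our bound below the threshold is then weaker than (3).

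Section II defines the model. Section III bounds the information that a finite memory can capture, and Section IV derives the lower bounds. Sections V and VI construct the systems without and with feedback. Section VII discusses the limitations. The lemmas are proved in the Appendix.

We write $\mathrm e(u)=\exp(2\pi\sqrt{-1}\,u)$ and $\hat u(f)=\sum_tu[t]\,\mathrm e(-ft)$. The symbol $\circledast$ is circular convolution, $(\cdot)^{\mathrm H}$ is conjugate transposition, and $\preceq$ is the positive semidefinite order. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. All projections are orthogonal. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

## II. Signal Model and Receiver Model

### A. Signal Model

Let $N$ be a power of two, larger than an absolute constant, and let $1\le K\le N/2$. A scene is a $K$-sparse vector $x\in\mathbb C^N$ indexed by $\mathbb Z_N$. The radar transmits $P$ pulses $s_1,\dots,s_P\in\mathbb C^N$ with $\sum_p\|s_p\|^2\le1$. At the Nyquist rate, the received complex envelopes are

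$$r_p=s_p\circledast x+w_p,\qquad p=1,\dots,P, \tag{4}$$

where the noise entries are independent $\mathcal{CN}(0,\sigma^2)$. This is the circulant waveform-matched dictionary of [4, Sec. V], without the assumption of a flat spectrum. The pulses have *peak factor* $\Gamma\ge1$ if $|s_p[t]|^2\le\Gamma/(PN)$ for all $p,t$.

### B. Receivers with Finite Memory

Let $r[t]$, $0\le t<PN$, be the concatenation of $r_1,\dots,r_P$. A front end with $J\ge1$ states is a linear system

$$\xi_t=D_t\xi_{t-1}+\alpha_t\,r[t],\qquad \xi_t\in\mathbb C^J,\quad \xi_{-1}=0, \tag{5}$$

with arbitrary time-varying coefficients. A sample is a number $h^{\mathrm H}\xi_t$. At most $M$ samples are taken in total, at arbitrary instants and with arbitrary vectors $h$. An unrestricted digital processor then forms an estimate $x^\star$.

QuadCS with a filter of baseband order $J$ is the case in which $D_t$ is constant and $\alpha_t$ is a fixed vector multiplied by the chipping sequence. A bank of $J$ mixers and integrators is another case. An ideal brick-wall filter has no fixed finite order, so the model covers its realizable approximations.

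We distinguish three classes of radar, each of which may be randomized.

- In an *open-loop* radar, the pulses, coefficients and sampling instants are chosen in advance.
- With *receiver feedback*, the pulses are chosen in advance, while the coefficients and sampling instants may depend on earlier samples.
- In a *cognitive* radar, each pulse may also depend on the samples of earlier pulses.

### C. Loss

The *loss* $\mathcal L$ of a radar is the smallest number such that

$$\mathbb P\big\{\|x^\star-x\|^2\le\mathcal L\,K\sigma^2\big\}\ge\tfrac34\qquad\text{for every }K\text{-sparse }x. \tag{6}$$

A Nyquist-rate receiver with a flat-spectrum pulse and known support has a loss of order one. For orthogonal dictionaries, the error in (6) equals the echo reconstruction error used in [4].

## III. Information Captured by a Finite Memory

Fix the radar's internal random choices. On any run, the samples have the form $u_m^{\mathrm H}r$, where $u_m\in\mathbb C^{PN}$ is determined by the coefficients actually used. Let $\Pi$ be the projection onto the span of the $u_m$. For a support $S$, let $\Psi_S$ map the amplitudes on $S$ to the noiseless echo of the pulses actually sent, and put

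$$G=\Psi_S^{\mathrm H}\Pi\Psi_S .$$

The first lemma is a form of the classical relation between state dimension and Hankel rank [13].

**Lemma 1**: *Partition the time axis into intervals $I$, and let $M_I$ samples be taken in $I$. On every run there are projections $\Pi_I$ on $\mathbb C^I$ such that $\operatorname{rank}\Pi_I\le J+M_I$ and $\Pi\preceq\bigoplus_I\Pi_I$.*

***Proof***: See Appendix A.

The second lemma converts a lack of captured energy into estimation error.

**Lemma 2**: *Fix $S$ and numbers $q,\eta>0$, and consider a radar of any of the three classes. Suppose that on every run there is a projection $V$ on $\mathbb C^S$ with $\operatorname{rank}V\ge q$ and $\operatorname{tr}(VG)\le\eta\operatorname{rank}V$. If the amplitudes on $S$ are independent $\mathcal{CN}(0,\sigma^2/\eta)$, then every estimator satisfies*

$$\mathbb P\big\{\|x^\star-x\|^2\le q\sigma^2/(60\eta)\big\}\le\tfrac14 .$$

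***Proof***: See Appendix B.

The main step is to handle an arbitrary waveform. Let $d$ be a power of two with $2\le d\le N$, and define

$$\Psi_{p,n}=\big[s_p[n+t-t']\big]_{0\le t,t'<d},\qquad n\in\mathbb Z_N .$$

This matrix maps a cluster of $d$ adjacent targets to its echo in a frame of $d$ instants that begins $n$ steps after the cluster does.

**Lemma 3**: *For any pulses with total energy at most one, there is a projection $W$ on $\mathbb C^d$ of rank at least $d/2$ such that the matrices $R_{p,n}=\Psi_{p,n}W\Psi_{p,n}^{\mathrm H}$ satisfy*

$$\sum_{p=1}^P\sum_{n\in\mathbb Z_N}R_{p,n}\preceq40\,d\,I_d . \tag{7}$$

***Proof***: See Appendix C.

For a pure tone and $W=I_d$, the left side of (7) has norm $d^2$. The lemma says that such concentration is confined to half of the degrees of freedom of a cluster. On the other half, no waveform does much better than a white one.

We now combine Lemmas 1 and 3. Let $S$ consist of $\kappa$ disjoint clusters $\{n_i,\dots,n_i+d-1\}$. Let $V=I_\kappa\otimes W$, which has rank at least $\kappa d/2$. Cut each pulse period into frames of length $d$, beginning at the multiples $\theta$ of $d$. Lemma 1 gives

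$$\operatorname{tr}(VG)\le\sum_{p,\theta}\operatorname{tr}\Big(\Pi_{p,\theta}\sum_{i=1}^{\kappa}R_{p,\theta-n_i}\Big),\qquad\sum_{p,\theta}\operatorname{rank}\Pi_{p,\theta}\le N\eta_d, \tag{8}$$

where

$$\eta_d=\frac MN+\frac{PJ}{d}. \tag{9}$$

If the pulses have peak factor $\Gamma$, then also

$$\|R_{p,n}\|\le\|R_{p,n}\|_F\le\|\Psi_{p,n}\|_F^2\le\frac{d^2\Gamma}{PN}. \tag{10}$$

## IV. Lower Bounds on the Loss

The three proofs share one reduction. We draw the support from a law that does not depend on the radar's random choices. For each value of those choices, we verify the hypothesis of Lemma 2 with $q=K/4$ and a fixed $\eta$, except on supports of total probability at most $1/4$. With the amplitudes of Lemma 2, the average probability of a squared error at most $K\sigma^2/(240\eta)$ is then at most $1/2$. By (6),

$$\mathcal L\ge1/(240\eta). \tag{11}$$

On any support of size between $K/2$ and $K$, we may take $V=I$ and $\eta=1$. Thus $\mathcal L\ge1/240$ for every radar. We call this the trivial bound.

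### A. Open-Loop Radars

**Theorem 1**: *Every open-loop radar satisfies*

$$\mathcal L\ge c\max\Big\{1,\ \min\Big(\frac NM,\ \frac K{PJ}\Big)\Big\}.$$

*This holds for every peak factor, even if the digital processor is told the support.*

**Proof**: The trivial bound covers $K=1$. Otherwise, let $d$ be the largest power of two not exceeding $K$, and take one cluster with $n_1$ uniform on $\mathbb Z_N$. The projections in (8) do not depend on $n_1$, so (7) gives

$$\mathbb E\operatorname{tr}(VG)\le\frac{40d}{N}\cdot N\eta_d .$$

By Markov's inequality, $\operatorname{tr}(VG)\le320\,\eta_d\operatorname{rank}V$ with probability at least $3/4$. Since $d\ge K/2$, (9), (11) and the trivial bound give the result. ■

### B. Radars with Receiver Feedback

A front end that knows the position of a cluster can tune to it, as in stretch processing [14]. To defeat this strategy we use many clusters.

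For a power of two $d\le K$, let $\kappa$ be the largest power of two with $\kappa d\le K$. Divide $\mathbb Z_N$ into $\kappa$ equal intervals, and draw $n_i$ independently and uniformly from the first half of the $i$-th interval. The clusters are disjoint because $N/(2\kappa)\ge d$. They contain more than $K/2$ targets in total, and

$$\sum_{i=1}^\kappa\mathbb P\{n_i=n\}\le2\kappa/N\qquad\text{for every }n. \tag{12}$$

**Theorem 2**: *Every radar with receiver feedback and peak factor $\Gamma$ satisfies*

$$\mathcal L\ge c\max\Big\{1,\ \min\Big(\frac NM,\ \frac{\sqrt K}{PJ\sqrt{\Gamma\log(PN)}}\Big)\Big\}.$$

*This holds even if the front end and the processor are told the support after the pulses have been chosen.*

**Proof**: Put $\Theta=\Gamma\log_2(4PN)$. If $K<4\Theta$, the trivial bound suffices. Otherwise, let $d$ be the largest power of two not exceeding $\sqrt{K/\Theta}$, and draw the clusters as above. Then $\kappa\ge d\Theta/2$.

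We use the matrix Chernoff inequality [15]. If $X_i\succeq0$ are independent $d\times d$ matrices with $\|X_i\|\le R$, and $u\ge2e\|\sum_i\mathbb EX_i\|$, then

$$\mathbb P\Big\{\Big\|\sum_iX_i\Big\|\ge u\Big\}\le d\,2^{-u/R}.$$

Fix a frame $(p,\theta)$ and take $X_i=R_{p,\theta-n_i}$. By (7) and (12), $\|\sum_i\mathbb EX_i\|\le80\kappa d/N$. By (10), we may take $R=d^2\Gamma/N$. For $u=500\kappa d/N$ we have $u/R\ge\log_2(4PN)$. A union bound over the $PN/d$ frames shows that, with probability at least $3/4$,

$$\Big\|\sum_iR_{p,\theta-n_i}\Big\|\le\frac{500\kappa d}{N}\qquad\text{for all }p,\theta .$$

This event involves only the pulses and the support. On it, (8) gives $\operatorname{tr}(VG)\le1000\,\eta_d\operatorname{rank}V$ on every run, however the front end is tuned. Apply (11). ■

### C. Cognitive Radars

When the pulses may depend on the scene, one support must be difficult for all waveforms at once. We obtain it from the spectral mixing argument for random Cayley graphs [16], applied to matrix-valued functions.

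**Theorem 3**: *Every cognitive radar with peak factor $\Gamma$ satisfies*

$$\mathcal L\ge\frac{c}{\Gamma\sqrt{\log N}}\,\min\Big(\frac NM,\ \frac{\sqrt K}{PJ}\Big)^{1/2}.$$

*This holds even if the scenes are confined to one known support, which depends only on $N$ and $K$.*

**Proof**: The trivial bound covers $K<4$. Otherwise, let $d$ be the largest power of two not exceeding $\sqrt K$, so that $\kappa\ge d$. Draw the $n_i$ as above, let $\varrho$ be their empirical distribution, and put $\bar\varrho=\mathbb E\varrho$. By Hoeffding's inequality and a union bound, some realization satisfies

$$\max_k\big|\hat\varrho(k/N)-\hat{\bar\varrho}(k/N)\big|\le\delta:=C\sqrt{\log N/\kappa}. \tag{13}$$

Fix this support and consider any run. Apply Lemma 3 to the pulses sent on that run.

We use (8) for all $d$ cyclic offsets of the frames. A frame that wraps around its period consists of two intervals, and we take the direct sum of their projections. This defines $\Pi_{p,\theta}$ for every $\theta\in\mathbb Z_N$, with total rank at most $2dN\eta_d$. Averaging over the offsets gives

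$$\operatorname{tr}(VG)\le\frac\kappa d\sum_p\sum_{\theta\in\mathbb Z_N}\operatorname{tr}\Big(\Pi_{p,\theta}\sum_n\varrho[n]R_{p,\theta-n}\Big).$$

Write $\varrho=\bar\varrho+(\varrho-\bar\varrho)$. Since $\bar\varrho\le2/N$ by (12), the first part contributes at most $160\kappa d\eta_d$ by (7). By (13), convolution with $\varrho-\bar\varrho$ has $\ell_2$ operator norm at most $\delta$. The Cauchy–Schwarz inequality and (10) therefore bound the second part by

$$\frac{\kappa\delta}{d}\Big(\sum_{p,\theta}\operatorname{rank}\Pi_{p,\theta}\Big)^{1/2}\Big(\sum_{p,n}\|R_{p,n}\|_F^2\Big)^{1/2}\le\kappa d\,\Gamma\delta\sqrt{2d\eta_d}.$$

Since $\kappa\ge d$, the hypothesis of Lemma 2 holds with $\eta=C(\eta_d+\Gamma\sqrt{\eta_d\log N})$. Use (11) if $\eta_d\le1$, and the trivial bound otherwise. ■

## V. An Open-Loop System

We now attain Theorem 1 up to logarithmic factors. Following [9], the transmitter uses only a subset of the bands. The receiver scans these bands with $J$ branches, each consisting of a quadrature mixer and an integrator. The randomness is placed in the spectral signs of the pulse, as in random convolution [17].

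### A. Reconstruction Tools

For $\mathcal B\subset\mathbb Z_n$ of size $m$, let $F_{\mathcal B}=m^{-1/2}[\mathrm e(-it/n)]_{i\in\mathcal B,\,t\in\mathbb Z_n}$. We use two published results.

**Fact A** (Rudelson and Vershynin [18, Thm. 3.4]): *Let $m_*(k)$ be the least power of two that is at least $C_0k\log^4N$, for a suitable absolute constant $C_0$. For all $n,k\le2N$ there is a set $\mathcal B\subset\mathbb Z_n$ of size $\min\{n,m_*(k)\}$ such that*

$$\tfrac34\|v\|^2\le\|F_{\mathcal B}v\|^2\le\tfrac54\|v\|^2\qquad\text{for all }64k\text{-sparse }v. \tag{14}$$

When $n\le m_*(k)$, the set is all of $\mathbb Z_n$ and (14) is Parseval's identity.

**Fact B** (Krahmer, Mendelson and Rauhut [19, Thm. 1.4 and Sec. 4]): *Let $\mathcal A=-\mathcal A$ be a set of matrices with Frobenius radius $d_F$ and Talagrand functional $\gamma_2$ in the spectral norm. For a vector $\epsilon$ of independent uniform signs,*

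$$\mathbb E\sup_{X\in\mathcal A}\big|\|X\epsilon\|^2-\|X\|_F^2\big|\le C(d_F\gamma_2+\gamma_2^2).$$

*Moreover, the $q$-sparse vectors in the unit ball of $\mathbb C^N$ have $\gamma_2$ functional at most $C\sqrt q\log^2N$ in the norm $\max_k|\hat v(k/N)|$.*

For reconstruction we use the Dantzig selector [20]. Let $\mathcal D_{k,\lambda}(A,y)$ keep the $k$ largest entries of a solution of

$$\min\|v\|_1\quad\text{s.t.}\quad\|A^{\mathrm H}(y-Av)\|_\infty\le\lambda. \tag{15}$$

The following estimate is standard.

**Lemma 4**: *Suppose that $\frac12\|v\|^2\le\|Av\|^2\le2\|v\|^2$ for all $64k$-sparse $v$. If $x$ has $k'\le k$ nonzero entries and $\|A^{\mathrm H}(y-Ax)\|_\infty\le\lambda$, then $\|\mathcal D_{k,\lambda}(A,y)-x\|\le256\lambda\sqrt{k'}$.*

***Proof***: See Appendix D.

### B. Construction and Performance

**Theorem 4**: *Let $CK\log^4N\le M\le N$. For every $J\ge1$ there is a deterministic open-loop radar with one pulse, peak factor $C\log N$ and*

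$$\mathcal L\le C\log N\cdot\max\Big\{1,\ \min\Big(\frac NM,\ \frac{K\log^4N}{J}\Big)\Big\}.$$

*Its estimate is $K$-sparse and is computed from (15). The corresponding error bound holds with probability at least $1-1/N$.*

**Proof**: Round $M$ and $J$ down to powers of two, and discard states so that $J\le m_*(K)\le M$. Divide the period into $b=M/J$ frames of length $\ell=N/b$. Take $\mathcal B\subset\mathbb Z_\ell$ from Fact A with $k=K$. Its size $m=\min\{\ell,m_*(K)\}$ satisfies $J\le m\le M$.

*Receiver.* Split $\mathcal B$ into $m/J$ groups of $J$ tones, and use the groups cyclically, one per frame. A branch tuned to $i$ correlates the frame with $\ell^{-1/2}\mathrm e(it/\ell)$, delivers one sample and resets. The resulting $M\times N$ matrix $\Phi$ has orthonormal rows, and each tone is recorded in $M/m$ frames.

*Pulse.* Let $\mathcal H$ be a set of $b$ consecutive integers of modulus at most $b/2$, and put $\Omega=\{ib+h:i\in\mathcal B,\ h\in\mathcal H\}\subset\mathbb Z_N$. Let $\chi_k[t]=N^{-1/2}\mathrm e(kt/N)$. Since $|\sum_{t<\ell}\mathrm e(ht/N)|\ge2\ell/\pi$ for $h\in\mathcal H$,

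$$\beta_k:=\|\Phi\chi_k\|^2\ge\frac4{\pi^2}\,\frac Mm\,\frac\ell N=\frac{4J}{\pi^2m}\qquad(k\in\Omega). \tag{16}$$

Let $\eta$ be the harmonic mean of these $mb$ numbers. Then

$$\eta\ge\frac4{\pi^2}\max\Big\{\frac MN,\ \frac J{m_*(K)}\Big\}. \tag{17}$$

With independent uniform signs $\epsilon_k$, define the unit-energy pulse

$$s=\sum_{k\in\Omega}\epsilon_k\Big(\frac{\eta}{mb\beta_k}\Big)^{1/2}\chi_k .$$

*Restricted isometry.* Put $Av=\eta^{-1/2}\Phi(s\circledast v)$. Then $Av=X_v\epsilon$, where the $k$-th column of $X_v$ is $(mb\beta_k)^{-1/2}\hat v(k/N)\Phi\chi_k$.

For $h\in\mathcal H$, define $v_h\in\mathbb C^\ell$ by $v_h[t]=\sum_{n\equiv t\ (\mathrm{mod}\ \ell)}v[n]\,\mathrm e(-hn/N)$. Each $v_h$ is at least as sparse as $v$, and $\hat v((ib+h)/N)=\hat v_h(i/\ell)$. Parseval's identity gives $b^{-1}\sum_h\|v_h\|^2=\|v\|^2$. For a $64K$-sparse unit vector $v$, (14) now yields

$$\|X_v\|_F^2=\frac1{mb}\sum_{k\in\Omega}|\hat v(k/N)|^2=\frac1b\sum_{h\in\mathcal H}\|F_{\mathcal B}v_h\|^2\in\big[\tfrac34,\tfrac54\big].$$

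The map $v\mapsto X_v$ is linear, and (16) gives $\|X_v\|\le\frac{\pi}{2\sqrt M}\max_k|\hat v(k/N)|$. Thus the matrices $X_v$ for these vectors have $\gamma_2\le C\sqrt{K/M}\log^2N$. By Fact B and Markov's inequality, $A$ satisfies the hypothesis of Lemma 4 with probability at least $3/4$.

By Hoeffding's inequality, $\max_t|s[t]|^2\le C\log N/N$ also has probability at least $3/4$. Fix signs with both properties.

*Noise.* The normalized samples $y=\eta^{-1/2}\Phi r$ equal $Ax$ plus white noise of variance $\sigma^2/\eta$. The columns of $A$ have squared norm at most 2. For $\lambda=2\sigma\sqrt{\log N/\eta}$, we therefore have $\|A^{\mathrm H}(y-Ax)\|_\infty\le\lambda$ with probability at least $1-1/N$. Lemma 4 and (17) complete the proof. ■

## VI. A System with One Feedback Step

We divide the range axis into windows. Ignoring logarithms, the design rests on three observations.

- A window with at most $\sqrt K$ targets needs only $\sqrt K$ tones, so it can be estimated with loss $\sqrt K/J$.
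- There are only $O(\sqrt K)$ more crowded windows. Once they are identified, $J$ branches can share them with the same loss.
- Detecting a crowded window is cheaper than estimating it. Probing with $k$ tones multiplies the noise variance by $k/J$, and an energy test in $k$ dimensions has resolution $\sqrt k$ times that variance [21]. The error that escapes detection is thus $\sigma^2k^{3/2}/J$, which is at most $\sigma^2\sqrt K/J$ per target in a window with $k$ targets.

Searching and then refining is familiar from adaptive sensing [22]. Here the resource that is reallocated is the analog memory.

### A. Window Measurements

Let $N=b\ell$ with $b\ge2$. For $i\in\mathbb Z_{2\ell}$ and $j\in\mathbb Z_b$, define

$$\phi_{i,j}[t]=\ell^{-1/2}\,\mathrm e\big(i(t-j\ell)/(2\ell)\big)\quad\text{for }j\ell\le t<(j+1)\ell,$$

and $\phi_{i,j}[t]=0$ elsewhere. The even and the odd values of $i$ each give an orthonormal basis of $\mathbb C^N$. One branch can record one coefficient $\phi_{i,j}^{\mathrm H}r$ in frame $j$.

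For a scene $z$ and $a\in\mathbb Z_b$, define the window

$$z_a[n]=(1-|n|/\ell)\,z[a\ell+n],\qquad-\ell\le n<\ell, \tag{18}$$

regarded as a vector on $\mathbb Z_{2\ell}$. Every range cell lies in two windows, and the windows add up to $z$.

Let $\mathcal B\subset\mathbb Z_{2\ell}$ have size $m$, and let $\mathcal T\subset\mathcal B\times\mathbb Z_b$. With independent uniform signs, the pulse

$$s=(2|\mathcal T|)^{-1/2}\sum_{(i,j)\in\mathcal T}\epsilon_{i,j}\phi_{i,j} \tag{19}$$

has energy at most one. Let $r=s\circledast z+w$, with noise variance $\sigma_1^2$.

We say that window $a$ is *observed $n_0$ times* if each $i\in\mathcal B$ has a set $\mathcal J_i$ of $n_0$ frames $j$ such that $(i,j-a)\in\mathcal T$ and $\phi_{i,j}^{\mathrm H}r$ is recorded. In that case we form

$$Z_a[i]=\frac{\sqrt{2|\mathcal T|}}{n_0\sqrt m}\sum_{j\in\mathcal J_i}\epsilon_{i,j-a}\,\phi_{i,j}^{\mathrm H}r,\qquad i\in\mathcal B. \tag{20}$$

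**Lemma 5**: *For fixed $z$, $\mathcal B$, $\mathcal T$ and $\mathcal J_i$,*

$$Z_a=F_{\mathcal B}z_a+\tau g+\zeta,\qquad\tau^2=\frac{2\sigma_1^2|\mathcal T|}{mn_0}. \tag{21}$$

*Given the signs, $g$ is a centered circular Gaussian vector whose covariance has unit diagonal and norm at most 2. The crosstalk $\zeta$ does not depend on the noise. For each fixed $u\in\mathbb C^{\mathcal B}$, with probability at least $1-N^{-4}$,*

$$|u^{\mathrm H}\zeta|^2\le\frac{C\log^2N}{mn_0}\sum_{i\in\mathcal B}|u[i]|^2E_i,\qquad E_i=\|\phi_{i,0}\circledast z\|^2. \tag{22}$$

*The average of $E_i$ over $i\in\mathbb Z_{2\ell}$ equals $\|z\|^2$.*

***Proof***: See Appendix E.

### B. Construction and Performance

**Theorem 5**: *Let $CK^2\log^5N\le M\le N$. For every $J\ge1$ there is a randomized radar with receiver feedback, at most $\frac12\log_2K+5$ pulses, peak factor $C\log N$ and*

$$\mathcal L\le C\log^9N\cdot\max\Big\{1,\ \min\Big(\frac NM,\ \frac{\sqrt K}{J}\Big)\Big\}.$$

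*The support is unknown. Only the tuning of the receiver during the last pulse depends on earlier samples. The processing consists of linear operations, energy tests and programs of the form (15).*

**Proof**: If $N/M\le\sqrt K/J$, use Theorem 4. Otherwise, round $J$ down to the largest power of two not exceeding $\min(J,\sqrt K)$. It suffices to obtain the loss $C(\sqrt K/J)\log^9N$.

*Parameters.* Let $k_0$ and $k_1$ be the least powers of two that are at least $\sqrt K$ and $2K$, respectively. The *scales* are $k=k_0,2k_0,\dots,k_1$. We send one preliminary pulse, one search pulse per scale and one tracking pulse, so $P\le\frac12\log_2K+5$.

Give each pulse the energy budget $1/P$. Equivalently, use unit budgets and noise variance $\sigma_1^2=P\sigma^2$. Allow each pulse $M_1$ samples, where $M_1$ is the largest power of two not exceeding $M/P$. By hypothesis,

$$M_1\ge C'K^2\log^4N \tag{23}$$

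with $C'$ as large as we need. Put

$$b=M_1/J,\qquad\ell=N/b,\qquad\nu=\sigma_1^2\,(\sqrt K/J)\log^4N .$$

*Step 1: Preliminary pulse.* With probability at least $1-1/N$, Theorem 4 gives a $K$-sparse $x_0$ for which $z=x-x_0$ satisfies

$$\|z\|^2\le C\sigma_1^2K^2\log^5N/J. \tag{24}$$

Condition on such a $z$. The processor subtracts the known contribution of $x_0$ from all later samples, so the scene is now $z$. If $k_a$ is the number of nonzero entries of $z_a$, then $k_a\le2K$ and $\sum_ak_a\le4K$.

*Step 2: Remaining pulses.* Each remaining pulse has the form (19) and is assigned a scale $k$. Its tone set is the subset of $\mathbb Z_{2\ell}$ from Fact A, translated by an independent uniform element of $\mathbb Z_{2\ell}$. Translation preserves (14). The size $m$ is a power of two with $J\le m\le Ck\log^4N$.

The search pulse of scale $k$ has $\mathcal T=\mathcal B\times\mathbb Z_b$. The receiver scans $\mathcal B$ cyclically, $J$ tones per frame. Every window is observed $n_0=M_1/m$ times, and

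$$\tau^2=2\sigma_1^2m/J\le C\nu k/\sqrt K. \tag{25}$$

The tracking pulse has scale $k_1$. It contains one tone $i(j)$ in frame $j$, where $i(j)$ runs cyclically through $\mathcal B$. Given at most $4k_0$ selected windows, split them into $H=4k_0/J$ groups of at most $J$, and assign $b/H$ consecutive frames to each group. In frame $j$, the branch serving window $a$ records $\phi_{i(j-a),j}^{\mathrm H}r$.

By (23), $n_0=b/(Hm)=M_1/(4k_0m)$ is a positive integer. Each selected window is observed $n_0$ times, and

$$\tau^2=2\sigma_1^2H\le C\nu. \tag{26}$$

For both kinds of pulse, $mn_0\ge M_1/(8\sqrt K)$. Also, each $s[t]$ is a sum of independent signed terms with total variance $1/(2N)$. Hoeffding's inequality gives the required peak factor except with probability $O(1/N)$. A pulse that violates it is replaced by zero, and we count this as a failure.

*Step 3: Crosstalk.* By the random translations and Lemma 5, $m^{-1}\sum_{i\in\mathcal B}E_i$ has expectation $\|z\|^2$. With probability at least $0.9$, it is at most $10P\|z\|^2$ for all pulses. On this event, (23) and (24) give

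$$\frac{C\log^2N}{mn_0}\cdot\frac1m\sum_{i\in\mathcal B}E_i\le C\nu\,\frac{PK^2\log^3N}{M_1}\le\nu .$$

Apply (22) to the columns of $F_{\mathcal B}$, whose entries have modulus $m^{-1/2}$, and to the coordinate vectors. Except with further probability $O(1/N)$, all observed windows satisfy

$$\|F_{\mathcal B}^{\mathrm H}\zeta\|_\infty^2\le\nu,\qquad\|\zeta\|^2\le m\nu. \tag{27}$$

Standard Gaussian tail bounds give, with an exceptional probability of the same order,

$$\|F_{\mathcal B}^{\mathrm H}g\|_\infty^2\le C\log N,\qquad\big|\|g\|^2-m\big|\le C\sqrt m\log N. \tag{28}$$

For the tracking pulse, these estimates are applied conditionally on the earlier pulses, which determine the selected windows.

*Step 4: First estimates.* Put $\lambda=C\sqrt{\nu\log N}$. From the search pulse of scale $k_0$, compute $\tilde z_a=\mathcal D_{k_0,\lambda}(F_{\mathcal B},Z_a)$ for every $a$, and let $\Delta_a=z_a-\tilde z_a$. By (25), (27), (28) and Lemma 4,

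$$\|\Delta_a\|^2\le Ck_a\nu\log N\qquad\text{whenever }k_a\le k_0. \tag{29}$$

*Step 5: Energy tests.* For each scale $k>k_0$, use its search pulse to compute

$$U_{a,k}=\|Z_a-F_{\mathcal B}\tilde z_a\|^2-m\tau^2 .$$

With $u=F_{\mathcal B}\Delta_a+\zeta$, we have

$$U_{a,k}=\|u\|^2+2\tau\operatorname{Re}(u^{\mathrm H}g)+\tau^2(\|g\|^2-m).$$

The vector $u$ does not depend on the noise of this pulse. Except with probability $O(1/N)$, we therefore have $|u^{\mathrm H}g|\le C\|u\|\sqrt{\log N}$ for all $a$ and $k$. The middle term then has modulus at most $\frac12\|u\|^2+C\tau^2\log N$.

Since $k\le4K$, (25) gives $\tau^2\sqrt m\log N\le Ck\nu\log^3N$. Also, (27) gives $\|\zeta\|^2\le Ck\nu\log^4N$. If $k_a\le k$, then $\Delta_a$ is $2k$-sparse, and (14) and (28) yield

$$\tfrac16\|\Delta_a\|^2-\omega_k\le U_{a,k}\le4\|\Delta_a\|^2+\omega_k,\qquad\omega_k=C_1k\nu\log^4N, \tag{30}$$

for a sufficiently large absolute constant $C_1$.

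Select window $a$ if $U_{a,k}>2\omega_k$ for some scale $k>k_0$. By (29) and (30), no window with $k_a\le k_0$ is selected. Hence at most $4K/k_0\le4k_0$ windows are selected, as Step 2 requires. If this count is exceeded on an exceptional run, the radar stops.

*Step 6: Final estimates.* For a selected window, let $z_a^\star=\mathcal D_{k_1,\lambda}(F_{\mathcal B},Z_a)$, computed from the tracking pulse. By (26)–(28) and Lemma 4, its squared error is at most $Ck_a\nu\log N$.

For every other window, let $z_a^\star=\tilde z_a$. If $k_a\le k_0$, then (29) applies. If $k_a>k_0$, take the scale $k$ with $k/2<k_a\le k$. The window was not selected, so (30) gives

$$\|\Delta_a\|^2\le18\,\omega_k\le Ck_a\nu\log^4N .$$

Finally, form $x^\star$ by adding the estimated windows, at their positions, to $x_0$. Each cell lies in two windows, so

$$\|x^\star-x\|^2\le2\sum_a\|z_a^\star-z_a\|^2\le CK\nu\log^4N\le CK\sigma^2\,\frac{\sqrt K}{J}\log^9N .$$

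The total failure probability is at most $0.1+O(1/N)\le1/4$. ■

The five theorems together locate the memory at which folding disappears.

***Corollary 1***: *Let $N\to\infty$ with $K$, $N/M$ and $M/K^2$ all at least a fixed positive power of $N$. Allow a polylogarithmic number of pulses and peak factor. Then an open-loop radar can have polylogarithmic loss if and only if $J\ge K/\log^{O(1)}N$. A radar with receiver feedback, or a cognitive radar, can have polylogarithmic loss if and only if $J\ge\sqrt K/\log^{O(1)}N$.*

***Proof***: Necessity follows from Theorems 1 and 3, and sufficiency from Theorems 4 and 5. ■

## VII. Conclusions and Discussions

Once the waveform is a design variable, the sampling rate alone does not determine noise folding. The loss observed for QuadCS is the small-memory end of the trade-off (2), and one retuning of the receiver replaces that trade-off by (3).

The results are minimax. The difficult scene in Theorem 1 is one range-extended object with about $K$ scatterers, and those in Theorems 2 and 3 contain about $\sqrt K$ objects with about $\sqrt K$ scatterers each. The lower bounds do not assert that well-separated targets suffer the same loss. The constants and logarithmic factors have not been optimized, and no performance claim is made for small systems.

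Three questions remain. The first is whether Theorem 5 holds for $M$ between $K\log^{O(1)}N$ and $K^2\log^5N$. The second is the exact loss of a cognitive radar when $J\ll\sqrt K$, where Theorems 3 and 5 differ by a square. The third is the extension of the constructions to off-grid delays, Doppler shifts and exactly constant-envelope pulses.

## Appendix

### A. Proof of Lemma 1

Freeze the coefficients at the values they take on the run, and fix $I$. If a sample is taken before $I$, its vector $u_m$ vanishes on $I$. If it is taken after $I$, then by (5) it depends on $r|_I$ only through the $J$ entries of the state at the end of $I$. The restrictions to $I$ of all these vectors therefore span at most $J$ dimensions. The samples taken in $I$ add at most $M_I$ dimensions.

Let $\Pi_I$ project onto the span of all the restrictions. Every $u_m$ lies in the range of $\bigoplus_I\Pi_I$, which proves the claim. ■

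### B. Proof of Lemma 2

The amplitudes and the noise together form a Gaussian vector. Each sample is a linear functional of this vector, with coefficients determined by the earlier samples. By induction on the samples, the conditional law is the same as if the realized functionals had been fixed in advance. Given all the samples, the amplitudes are thus circular Gaussian with covariance $\sigma^2(\eta I+G)^{-1}$.

The compression of $G$ to the range of $V$ has mean eigenvalue at most $\eta$, so at least half of its eigenvalues are at most $2\eta$. By interlacing, $G$ has $q'\ge\max(1,q/2)$ eigenvalues at most $2\eta$. Along the corresponding eigenvectors, the errors $Y_1,\dots,Y_{q'}$ of any estimator are conditionally independent Gaussians with variances at least $v=\sigma^2/(3\eta)$.

Whatever their means, $\mathbb E\exp(-9|Y_i|^2/v)\le1/10$. Hence

$$\mathbb P\Big\{\sum_i|Y_i|^2\le q'v/10\Big\}\le(e^{0.9}/10)^{q'}<\tfrac14 .$$

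Finally, $q'v/10\ge q\sigma^2/(60\eta)$. ■

### C. Proof of Lemma 3

Let $\mu$ be the measure on $\mathbb R/\mathbb Z$ with mass $N^{-1}\sum_p|\hat s_p(k/N)|^2$ at $k/N$. Its total mass is at most one. For $u,v\in\mathbb C^d$, Parseval's identity gives

$$\sum_{p,n}|u^{\mathrm H}\Psi_{p,n}v|^2=\int|\hat u|^2|\hat v|^2\,d\mu. \tag{C.1}$$

For $i\in\mathbb Z_d$, let $\mu_i$ be the mass of the arc $I_i=[(i-\frac12)/d,(i+\frac12)/d)$. Write $|i-j|$ for cyclic distance. As in the Hardy–Littlewood maximal inequality, call $j$ *good* if

$$\mu_i\le2(2|i-j|+1)/d\qquad\text{for all }i. \tag{C.2}$$

A given $i$ violates (C.2) for at most $d\mu_i/2$ values of $j$. Hence at least $d/2$ indices are good. Let $W$ project onto the span of the orthonormal vectors $v_j[t]=d^{-1/2}\mathrm e(jt/d)$ with $j$ good, and put $Q(f)=\sum_{j\ \mathrm{good}}|\hat v_j(f)|^2$.

We claim that

$$\mu_i\sup_{I_i}Q\le10\qquad\text{for all }i. \tag{C.3}$$

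Let $h$ be the distance from $i$ to the nearest good index, so that $\mu_i\le2(2h+1)/d$. Parseval's identity gives $Q\le d$, which settles the case $h\le1$.

For $f\in I_i$ and $j\ne i$, the geometric sum satisfies $|\hat v_j(f)|^2\le d/(2|i-j|-1)^2$. Thus, for $h\ge2$,

$$Q(f)\le2d\sum_{h'\ge h}(2h'-1)^{-2}\le\frac{3d}{2h-1}.$$

The product in (C.3) is then at most $6(2h+1)/(2h-1)\le10$.

The large sieve [23] states that $\sum_r|\hat u(f_r)|^2\le(d+\delta^{-1})\|u\|^2$ for points $f_r$ separated by at least $\delta$ modulo one. Apply it with $\delta=1/d$, separately to the even and the odd arcs. This gives $\sum_i\sup_{I_i}|\hat u|^2\le4d\|u\|^2$. By (C.1) and (C.3),

$$u^{\mathrm H}\Big(\sum_{p,n}R_{p,n}\Big)u=\int|\hat u|^2Q\,d\mu\le10\sum_i\sup_{I_i}|\hat u|^2\le40d\|u\|^2.\qquad■$$

### D. Proof of Lemma 4

Let $x+h$ solve (15). Since $x$ is feasible, $\|h\|_1\le2\sqrt{k'}\|h\|$ and $\|A^{\mathrm H}Ah\|_\infty\le2\lambda$. Hence $\|Ah\|^2\le4\lambda\sqrt{k'}\|h\|$.

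Split $h$ into blocks $h_0,h_1,\dots$ of $64k$ entries in order of decreasing modulus. Then $\sum_{j\ge1}\|h_j\|\le\|h\|_1/\sqrt{64k}\le\|h\|/4$, so

$$\|Ah\|\ge\frac1{\sqrt2}\cdot\frac34\|h\|-\frac{\sqrt2}4\|h\|=\frac{\|h\|}{\sqrt{32}} .$$

Thus $\|h\|\le128\lambda\sqrt{k'}$. Because $x$ is $k$-sparse, keeping the $k$ largest entries moves $x+h$ by at most $\|h\|$. ■

### E. Proof of Lemma 5

Delay $\phi_{i,j-a}$ by $a\ell+n$. Its inner product with $\phi_{i,j}$ is $(1-|n|/\ell)\,\mathrm e(-in/(2\ell))$ for $|n|<\ell$, and it is zero for all other delays modulo $N$. Therefore

$$\phi_{i,j}^{\mathrm H}(\phi_{i,j-a}\circledast z)=\sqrt m\,(F_{\mathcal B}z_a)[i].$$

Substitute (19) into (20). The terms whose two signs have the same index give $F_{\mathcal B}z_a$.

The noise gives $\tau g$, where

$$g[i]=\frac1{\sigma_1\sqrt{n_0}}\sum_{j\in\mathcal J_i}\epsilon_{i,j-a}\,\phi_{i,j}^{\mathrm H}w .$$

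Different frames are orthogonal, so each $g[i]$ has unit variance. The $\phi_{i,j}$ form two orthonormal bases, so $\|\sum c_{i,j}\phi_{i,j}\|^2\le2\sum|c_{i,j}|^2$. This bounds the norm of the covariance by 2.

The remaining terms form $\zeta$, and

$$u^{\mathrm H}\zeta=\frac1{n_0\sqrt m}\sum_{i\in\mathcal B}\sum_{j\in\mathcal J_i}\ \sum_{(i',j')\in\mathcal T\setminus\{(i,j-a)\}}\overline{u[i]}\,\epsilon_{i,j-a}\,\epsilon_{i',j'}\,\phi_{i,j}^{\mathrm H}(\phi_{i',j'}\circledast z).$$

This is a quadratic form $\epsilon^{\mathrm T}Y\epsilon$ with zero diagonal. Convolution with $z$ is a normal operator that commutes with shifts, so

$$\sum_{i',j'}|\phi_{i,j}^{\mathrm H}(\phi_{i',j'}\circledast z)|^2=2\|\phi_{i,j}\circledast z\|^2=2E_i .$$

Consequently, $\|Y\|_F^2\le2(mn_0)^{-1}\sum_i|u[i]|^2E_i$. The Hanson–Wright inequality [24], applied to the real and imaginary parts, gives $\mathbb P\{|\epsilon^{\mathrm T}Y\epsilon|>t\|Y\|_F\}\le4e^{-ct}$ for $t\ge1$. Taking $t=C\log N$ proves (22).

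Finally, $(2\ell)^{-1}\sum_{i\in\mathbb Z_{2\ell}}|\hat\phi_{i,0}(f)|^2=1$ for every $f$. Since $E_i=N^{-1}\sum_k|\hat\phi_{i,0}(k/N)|^2|\hat z(k/N)|^2$, the average of $E_i$ is $\|z\|^2$. ■
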